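# A Forced-Response Proof of Privacy for Locally Private Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The locally private graph neural network of Sajadmanesh and Gatica-Perez collects node features through a multi-bit encoder. Their main theorem states that this encoder satisfies $\epsilon$-local differential privacy. Existing arguments bound the likelihood of each reported coordinate and then combine the bounds. In this paper, we give a self-contained proof that treats the whole output at once. We read the encoder as a forced-response survey and place each output event between two events that do not involve the private data. Their probabilities differ by a factor of exactly $e^\epsilon$, which proves the theorem for all parameters. The proof needs no privacy lemma for a single coordinate, no composition theorem, and no formula for the output distribution. It also applies unchanged to encoders for which the per-coordinate privacy bound is false.

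## 1 Introduction

Graph Neural Networks (GNNs) are often trained on graphs whose nodes are people. Sajadmanesh and Gatica-Perez [9] proposed the Locally Private GNN (LPGNN), in which each node randomizes its features and label before a server sees them. Features pass through the *multi-bit encoder*, which reports a noisy sign for each of $m$ coordinates sampled out of $d$.

**Problem and motivation.** The main theorem of [9], Theorem 3.1 there, says that the encoder satisfies $\epsilon$-Local Differential Privacy (LDP). The privacy of LPGNN rests on it, and later work cites or repeats its proof [8, 10]. We look for a proof that uses as few facts about the encoder as possible.

**Challenges.** The theorem is elementary, and the usual route to it is already short. One fixes the sampled coordinates, shows that each reported sign is $(\epsilon/m)$-LDP, and multiplies the $m$ bounds. Citing these steps only moves the work elsewhere. To remove them, we need an argument that does not factorize the output distribution.

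**Contributions.** We prove the theorem from one observation. An answer is given *if* chance forces all of it, and *only if* chance forbids none of it. The complete proof is in Appendix A.1 and cites nothing. The same observation shows that the budget $\epsilon$ is exact, and that the unforced signs may be chosen by any rule whatsoever. We use this freedom to show that our proof requires strictly less than the coordinatewise one. We also recover the guarantee of [9] for the whole training procedure.

**Paper organization.** Section 2 defines the encoder and LDP. Section 3 states the results, and Section 4 compares our proof with earlier ones. Section 5 discusses related work, and Section 6 concludes. All proofs are in Appendix A.

## 2 Preliminaries

**Problem definition.** Fix $\epsilon>0$, real numbers $\alpha<\beta$, and integers $1\le m\le d$. For a private vector $\mathbf x\in[\alpha,\beta]^d$, write

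$$
a=\frac{1}{e^{\epsilon/m}+1}\in\left(0,\tfrac12\right),\qquad \theta_i=\frac{x_i-\alpha}{\beta-\alpha}\in[0,1].
$$

Since $1-2a=(e^{\epsilon/m}-1)/(e^{\epsilon/m}+1)$, Algorithm 1 of [9] reads as follows. All draws are independent.

> **Algorithm 1: The multi-bit encoder $\mathcal M$ of [9]**
>
> 1. Draw a uniformly random $m$-element subset $\mathcal S$ of $\{1,\dots,d\}$.
> 2. For each $i$, draw a sign $\sigma_i\in\{-1,1\}$ with $\Pr[\sigma_i=1]=a+(1-2a)\theta_i$.
> 3. Output the vector whose $i$-th entry is $\sigma_i$ for $i\in\mathcal S$ and $0$ for $i\notin\mathcal S$.

The *possible outputs* are the vectors $\mathbf z\in\{-1,0,1\}^d$ whose support $\{i:z_i\neq0\}$ has size $m$.

**Local Differential Privacy.** We use the same notion as [9].

**Definition 2.1.** A mechanism $\mathcal M$ with finitely many outputs is *$\epsilon$-LDP* if

$$
\Pr[\mathcal M(\mathbf x)=\mathbf z]\le e^\epsilon\Pr[\mathcal M(\mathbf x')=\mathbf z]
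$$

for all inputs $\mathbf x,\mathbf x'$ and all possible outputs $\mathbf z$. For a general output space, the inequality is required for every event.

## 3 Proposed Argument

### 3.1 Privacy of node features

Step 2 can be carried out as in a forced-response survey [2, 5]. A sign is *forced* to $+1$ with probability $a$, *forced* to $-1$ with probability $a$, and otherwise left *free*. Only free signs consult the data.

Once the sampled set is known, an output is guaranteed if all $m$ of its signs are forced, which has probability $a^m$. It remains available only if no sign is forced against it, which has probability $(1-a)^m$. The ratio of these two numbers is $e^\epsilon$. This gives the main theorem of [9] (proof in Appendix A.1).

**Theorem 3.1.** *For all $\epsilon>0$, $\alpha<\beta$ and $1\le m\le d$, the multi-bit encoder is $\epsilon$-LDP on $[\alpha,\beta]^d$.*

Although the two bounds ignore the data, each is attained by some input.

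**Proposition 3.2.** *For every choice of these parameters and every $\epsilon'<\epsilon$, the encoder is not $\epsilon'$-LDP.*

### 3.2 Arbitrary choice of the free signs

Call a mechanism a *forced-response encoder* if it has the following form. Independently of its input, it draws $\mathcal S$ and forces signs as above, with all these draws independent of one another. It then fills in the free signs by an arbitrary randomized rule and performs Step 3. The rule may inspect the entire input, the set $\mathcal S$, and the positions and values of all forced signs. The input may come from any set.

**Corollary 3.3.** *Every forced-response encoder is $\epsilon$-LDP.*

The coordinatewise proof, even with adaptive composition, needs each sign to be $(\epsilon/m)$-LDP given the signs before it. For forced-response encoders, this can fail in every ordering of the coordinates.

**Proposition 3.4.** *For every $\epsilon>0$ and $d=m\ge2$, there is a forced-response encoder in which no coordinate is $(\epsilon/m)$-LDP conditionally on the other $m-1$.*

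### 3.3 Training with private labels

In LPGNN, the graph and the set of labeled nodes are public. Each node sends a single message, consisting of its features encoded with budget $\epsilon_x$ and an independently randomized label. With $c$ classes, a labeled node uses generalized randomized response [6]. It reports its own label with probability $e^{\epsilon_y}/(e^{\epsilon_y}+c-1)$ and each other label with probability $1/(e^{\epsilon_y}+c-1)$. An unlabeled node reports a constant.

Nodes randomize independently, and the server trains using only the messages, public information and its own randomness. We recover Corollary 3.7 of [9].

**Corollary 3.5.** *LPGNN training is $(\epsilon_x+\epsilon_y)$-LDP for each node.*

## 4 Comparison with Earlier Proofs

**The original proof.** The proof in [9] bounds marginal likelihood ratios separately for zero and nonzero entries. It then writes the joint ratio as the product of the $d$ marginal ratios. This identity does hold on possible outputs, but it needs a justification that is not given, because the output coordinates are dependent when $m<d$. Conditioning on $\mathcal S$ supplies it.

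**The composition proof.** The one-bit mechanism is private by [3, Lemma 1]. For fixed $\mathcal S$, the composition theorem [4] adds up the $m$ budgets, and one then averages over $\mathcal S$. Li et al. [7, Theorem 3.1] use composition in this way for an encoder with a different one-dimensional mechanism.

**The product proof.** Writing out the composition proof without citations gives the shortest earlier argument we know, which we regard as folklore. For an output $\mathbf z$ with support $T$, one derives

$$
\Pr[\mathcal M(\mathbf x)=\mathbf z]=\Pr[\mathcal S=T]\prod_{i\in T}\Pr[\sigma_i=z_i].
$$

One then checks that each factor lies in $[a,1-a]$, for both signs and all inputs.

| Step | Original | Composition | Product | This paper |
|---|---|---|---|---|
| Treat zero entries as a separate case | yes | no | no | no |
| Invoke a general privacy theorem | no | yes | no | no |
| Bound the likelihood of each reported sign | yes | yes | yes | no |
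| Factorize a probability that depends on the data | yes | inside the theorem | yes | no |
| Read each coin as forced or free | no | no | no | yes |

*Table 1: Steps used by each proof.*

**What is simpler.** Our proof is shorter than the original proof, and shorter than the composition proof once its ingredients are proved. It is about as long as the product proof and reaches the same two numerical bounds, so the gain there is modest and lies in what must be known about the encoder. The product proof uses the independence of the signs and the range of each sign's likelihood. Ours uses only the law of the forcing, which contains no private data. Corollary 3.3 and Proposition 3.4 show that this is strictly less: our argument still works when the signs are dependent and the conditional per-sign bound is false.

## 5 Related Work

**Randomized response.** Randomized response is due to Warner [12], and the forced-response design is usually credited to Boruch [2]. The three-way coin we use is therefore not new. It appears explicitly as the permanent randomized response of RAPPOR [5], whose privacy proof goes on to compute a product of bit likelihoods. Ding et al. [3, Theorem 3] observe that randomly rounding the input leaves the law of their one-bit mechanism unchanged. Our free signs perform this rounding.

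**Input-independent decompositions.** Balle et al. [1] write a local randomizer as a mixture of an input-independent distribution, its privacy blanket, and a remainder. Our lower bound is the blanket of the multi-bit encoder. We pair it with an upper bound given by a second input-independent event. We have not seen this pair of inclusions used to prove the theorem, although so elementary an argument may have been noticed before.

**Multidimensional collection and GNNs.** Sampling a few coordinates and dividing the budget among them appears in Wang et al. [11]. The multi-bit encoder [9] applies this design to the mechanism of [3]. Lin et al. [8] use the encoder on decentralized graphs and refer to [3, 9] for its privacy. Varun et al. [10] repeat the coordinatewise argument and show that poisoning which moves features outside $[\alpha,\beta]$ destroys the guarantee. In our proof, the range hypothesis is what makes $\theta_i$ a probability.

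## 6 Conclusion

We proved the privacy of the multi-bit encoder by enclosing each output event between two events of the data-independent noise. The proof gives the exact budget and places no condition on how the free signs are chosen. We did not revisit the accuracy analysis of [9]. A natural next question is whether correlating the free signs, which Corollary 3.3 permits within the same budget, can improve the accuracy of the trained network.

## References

[1] B. Balle, J. Bell, A. Gascón, and K. Nissim. The privacy blanket of the shuffle model. *CRYPTO*, 2019. arXiv:1903.02837.

[2] R. F. Boruch. Assuring confidentiality of responses in social research: A note on strategies. *The American Sociologist* 6, 1971.

[3] B. Ding, J. Kulkarni, and S. Yekhanin. Collecting telemetry data privately. *NeurIPS*, 2017. arXiv:1712.01524.

[4] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science* 9, 2014.

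[5] Ú. Erlingsson, V. Pihur, and A. Korolova. RAPPOR: Randomized aggregatable privacy-preserving ordinal response. *CCS*, 2014. arXiv:1407.6981.

[6] P. Kairouz, K. Bonawitz, and D. Ramage. Discrete distribution estimation under local privacy. *ICML*, 2016. arXiv:1602.07387.

[7] Z. Li, R.-H. Li, M. Liao, F. Jin, and G. Wang. Privacy-preserving graph embedding based on local differential privacy. *CIKM*, 2024. arXiv:2310.11060.

[8] W. Lin, B. Li, and C. Wang. Towards private learning on decentralized graphs with local differential privacy. arXiv:2201.09398, 2022.

[9] S. Sajadmanesh and D. Gatica-Perez. Locally private graph neural networks. *CCS*, 2021. arXiv:2006.05535.

[10] M. Varun, A. K. Dhakar, Y. Hong, and S. Sural. Adversarial attacks on locally private graph neural networks. arXiv:2603.20746, 2026.

[11] N. Wang, X. Xiao, Y. Yang, J. Zhao, S. C. Hui, H. Shin, J. Shin, and G. Yu. Collecting and analyzing multidimensional data with local differential privacy. *ICDE*, 2019. arXiv:1907.00782.

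[12] S. L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association* 60, 1965.

## A Deferred Proofs

### A.1 Theorem 3.1

*Proof.* Carry out Step 2 by forcing each sign to $+1$ or to $-1$ with probability $a$ each, and otherwise letting it be $+1$ with probability $\theta_i$. Fix a possible output $\mathbf z$, with support $T$. The encoder returns $\mathbf z$

- *if* $\mathcal S=T$ and every sign in $T$ is forced to agree with $\mathbf z$, and
- *only if* $\mathcal S=T$ and no sign in $T$ is forced to disagree with $\mathbf z$.

Hence

$$
\Pr[\mathcal S=T]\,a^m\;\le\;\Pr[\mathcal M(\mathbf x)=\mathbf z]\;\le\;\Pr[\mathcal S=T]\,(1-a)^m. \tag{1}
$$

Neither bound depends on $\mathbf x$, and their ratio is $\left(\frac{1-a}{a}\right)^m=e^\epsilon$. ∎

### A.2 Proposition 3.2

*Proof.* Let $\mathbf z$ have $m$ entries equal to $1$ and the rest equal to $0$. On input $(\beta,\dots,\beta)$ every free sign is $+1$, so the upper bound in (1) is attained. On input $(\alpha,\dots,\alpha)$ every free sign is $-1$, so the lower bound is attained. These two probabilities are positive and have ratio $e^\epsilon$. ∎

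### A.3 Corollary 3.3

*Proof.* Both implications in A.1 hold whatever values the free signs take. The two bounding events concern only $\mathcal S$ and the forcing, whose joint law is unchanged. Thus (1) still holds. ∎

### A.4 Proposition 3.4

*Proof.* Let the input be a sign $s\in\{-1,1\}$. If at least one coordinate is free, choose the free signs uniformly subject to $\prod_i\sigma_i=s$.

With probability $(2a)^m$, all signs are forced and the output is uniform on $\{-1,1\}^m$. Otherwise, it is uniform on the $2^{m-1}$ vectors with product $s$. Therefore

$$
\Pr[\text{output}=\mathbf z]=
\begin{cases}
2^{1-m}-a^m & \text{if } \prod_i z_i=s,\\
a^m & \text{otherwise.}
\end{cases}
$$

Adding the two cases shows that any $m-1$ coordinates are uniform under both inputs. Conditionally on their values, the remaining coordinate therefore has a likelihood ratio of

$$
\frac{2^{1-m}-a^m}{a^m}
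=2\left(\frac{e^{\epsilon/m}+1}{2}\right)^{m}-1
>2\cdot\frac{e^{\epsilon/m}+1}{2}-1=e^{\epsilon/m},
$$

where the inequality uses $m\ge2$ and $\epsilon>0$. ∎

### A.5 Corollary 3.5

*Proof.* Fix a node and the data of all other nodes. Put $b=1/(e^{\epsilon_y}+c-1)$ if the node is labeled, and $b=1$ if it is not. Each possible label report has probability in $[b,e^{\epsilon_y}b]$. By independence and (1) with $\epsilon=\epsilon_x$, each possible message $w$ of the node satisfies

$$
L\le\Pr[w]\le e^{\epsilon_x+\epsilon_y}L,\qquad L=b\,a^m\Big/\binom dm .
$$

Let $E$ be any event concerning the messages and the server's computation, and let $q(w)$ be its probability given that the node sends $w$. The node's data enter only through $w$, so $q(w)$ does not depend on them. Hence $\Pr[E]=\sum_w q(w)\Pr[w]$ lies between $L\sum_w q(w)$ and $e^{\epsilon_x+\epsilon_y}L\sum_w q(w)$, whatever the node's features and label. ∎
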